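# A Note on the Relative Sign Problem and the Edge-Connectivity of Symmetric Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Relative Sign problem asks whether a symmetric connectionist network has a local minimum in which two given nodes disagree. Banerjee and Kasif showed that it is NP-complete. We ask which wiring diagrams cause this hardness. We also ask this for the Completion problem, in which any number of signs may be prescribed. Graphs are simple, and weights are arbitrary integers (zero included) written in binary. The answer has two parts.

1. On a minor-closed class of graphs, both problems are polynomial if the class omits some $K_{2,r}$, and NP-complete otherwise. For Completion, the degree of the polynomial must grow at least linearly with $r$, assuming the Exponential Time Hypothesis.

2. On an arbitrary class, Completion is subexponential exactly when both the treewidth and the largest number of edge-disjoint paths between two nodes are $n^{o(1)}$. The negative half assumes that 3SAT requires circuits of size $2^{m^{\Omega(1)}}$ at all large input lengths $m$.

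The algorithms rest on a bound for Pareto sets in terms of edge cuts. We also prove that an $n$-vertex graph with no $K_{2,r}$ minor has only $O(r^2\log n)$ edge-disjoint paths between any two vertices.

## 1. Introduction

A Hopfield network [Ho] stores patterns as local minima of an energy function. A basic query to such a memory is whether some stored pattern has given values at given nodes. Banerjee and Kasif [BK] considered the smallest nontrivial query, the Relative Sign (RS) problem, and proved it NP-complete using PARTITION. They closed by proposing the study of networks with restricted graph structure.

A reduction from PARTITION draws its hardness from the arithmetic of large weights, and it works on graphs of treewidth two. Treewidth alone therefore cannot explain when RS is easy. This suggests a question that we have not found in the literature: *which property of a graph allows large weights to make the problem hard?*

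The property turns out to be edge-connectivity. Let $\mathrm{tw}(G)$ be the treewidth of $G$, and let $\lambda(G)$ be the largest number of edge-disjoint paths joining two vertices. Let $n$ be the number of vertices and $L$ the input length. We prove the following.

1. RS and Completion can be solved in time $2^{O(\mathrm{tw}\cdot\lambda)}L^{O(1)}$, whatever the degrees and weights (Proposition 3).

2. Excluding $K_{2,r}$ as a minor forces $\lambda\le r^2\log_2(2n)$ (Proposition 4). This leads to a classification of both problems on every minor-closed class as polynomial, weakly NP-complete or strongly NP-complete (Proposition 5).

3. For fixed $\varepsilon>0$, every large graph with $\mathrm{tw}+\lambda\ge n^{\varepsilon}$ can encode 3SAT instances of length $n^{\Omega(1)}$ as Completion instances. Under the circuit hypothesis above, these two parameters are thus the only obstacles to subexponential time (Proposition 7).

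4. Under the Exponential Time Hypothesis (ETH), Completion on graphs with no $K_{2,r}$ minor requires time $L^{\Omega(r)}$ (Proposition 9).

## 2. Stable States in Structured Networks

Local minima are also known as stable cuts, and as pure Nash equilibria of certain games. Irfan and Ortiz [IO] compute equilibria of linear threshold games on trees in polynomial time. Simon and Wojtczak [SW] study equilibria with prescribed actions in polymatrix games.

The closest work is that of Lampis [La] on minimum stable cuts. His dynamic programs adapt directly to our problems. With maximum degree $\Delta$ and largest absolute weight $\mathrm{MAX}(W)$, they take time $(\Delta\cdot\mathrm{MAX}(W))^{O(\mathrm{tw})}L^{O(1)}$ and $2^{O(\mathrm{tw}\cdot\Delta)}L^{O(1)}$. Neither bound is polynomial on outerplanar graphs. We replace $\Delta$ by $\lambda$, which is at most $\Delta$, equals 1 on trees, and is logarithmic on outerplanar graphs. The minimization problem of [La] admits no such improvement unless P = NP, since it is NP-hard on trees.

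Our algorithm is the standard dynamic program with dominated entries discarded, a device going back to Nemhauser and Ullmann [NU]. The new ingredient is the bound on the number of surviving entries.

Kosub [Ko] classified fixed-point existence on minor-closed classes when the update rules come from a Post class and are given by tables, formulas or circuits. Weighted threshold rules fall outside that classification. In graph theory, Ding [Di] described the graphs with no large $K_{2,r}$ minor. Kurkofka [Ku] showed that the Farey graph, which has no $K_{2,\aleph_0}$ minor, is one of two unavoidable minors of infinitely edge-connected graphs. Finite pieces of the Farey graph supply our extremal example and our gadget in Section 6.3.

## 3. The Model

A *network on* a simple graph $G=(V,E)$ gives each edge an integer weight $w_{uv}$, possibly zero. A state $x\in\{+1,-1\}^V$ has energy $J(x)=x^TWx$. We work with the *couplings* $c_{uv}=-w_{uv}$. An edge is *satisfied* if $c_{uv}x_ux_v>0$. The *margin* of a vertex $v$ is

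$$\mu_v(x)=\sum_{uv\in E}c_{uv}x_ux_v ,$$

and $v$ is *stable* if $\mu_v(x)\ge0$. The local minima are the states in which every vertex is stable.

### 3.1. Statement of the Problems

**Relative Sign (RS)**

*Instance:* A network and two vertices $s,t$.

*Question:* Is there a local minimum with $x_s\ne x_t$?

**Completion**

*Instance:* A network in which some vertices are *pinned* to given signs.

*Question:* Is there a local minimum that agrees with the pins?

Pinned vertices must be stable too. Since $J(x)=J(-x)$, RS is Completion with the two pins $x_s=+1$ and $x_t=-1$.

### 3.2. Rigid Paths

**Proposition 1:** Let $p_1\dots p_\ell$, with $\ell\ge2$, be a path in which $p_jp_{j+1}$ has coupling $jB$. Suppose the other couplings at each $p_j$ have total absolute value less than $B$. Then all the $p_j$ are stable if and only if they all have the same sign.

*Proof.* If the signs agree, every margin is positive. If $p_j$ and $p_{j+1}$ disagree, the margin of $p_j$ is less than $-jB+(j-1)B+B=0$. ∎

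We call such a path *rigid*. To *anchor* a vertex is to attach a new leaf that forms a rigid path with it. An anchored vertex may take either sign, whatever its other neighbors do.

### 3.3. Results Used Without Proof

- **(F1)** A graph with no $K_{2,r}$ minor has treewidth $O(r)$ [BLTT].
- **(F2)** There is $\beta>0$ such that every graph of treewidth $k$ has a square grid minor of side $\Omega(k^\beta)$ [CC]. In particular, a minor-closed class omitting a planar graph has bounded treewidth.
- **(F3)** Given a planar graph with $q$ vertices and maximum degree three, one can find in polynomial time a subdivision of it in a square grid of side $O(q)$ [TT].
- **(F4)** 3SAT is NP-complete when each clause has exactly three distinct variables and the incidence graph, together with a given path through all the clause vertices, is planar ([Pi, Theorem 6]; see also [KLN]).
- **(F5)** Under ETH there is $\gamma>0$ such that PARTITION on $m$ numbers of $O(m)$ bits has no $O(2^{\gamma m})$ algorithm. This follows from [IPZ] and the usual reduction from 3SAT.

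## 4. The Algorithm

This section does not need symmetry. It applies to all margins of the form

$$\mu_v(x)=h_v(x_v)+\sum_{uv\in E}g_{vu}(x_v,x_u),\tag{1}$$

where the $h_v$ and $g_{vu}$ are integer tables.

### 4.1. Profiles

Let $k=\mathrm{tw}(G)$ and $\lambda=\lambda(G)$, and assume that $G$ has an edge. In time $2^{O(k)}n^{O(1)}$ we can find a nice tree decomposition of width $O(k)$, with empty root and leaf bags, in which each edge is introduced exactly once [Cy, Chapter 7].

Consider a node $\tau$ with bag $B$. Let $G_\tau=(V_\tau,E_\tau)$ consist of the vertices and edges introduced at or below $\tau$. Every edge incident with $V_\tau\setminus B$ belongs to $E_\tau$.

Fix $\sigma\in\{\pm1\}^B$. An assignment on $V_\tau$ is *admissible* if it extends $\sigma$, respects the pins, and makes every vertex of $V_\tau\setminus B$ stable. Its *profile* is the vector

$$\Big(\sum_{uv\in E_\tau}g_{vu}(x_v,x_u)\Big)_{v\in B}.$$

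Let $F(\tau,\sigma)$ be the set of coordinatewise maximal profiles of admissible assignments.

**Proposition 2:** $|F(\tau,\sigma)|\le4^{\lambda|B|}$.

*Proof.* As long as some component of $G_\tau$ contains two vertices of $B$, separate them by deleting at most $\lambda$ edges. This is possible by Menger's theorem. We obtain a set $Z$ of at most $\lambda|B|$ edges such that each component of $G_\tau-Z$ contains at most one vertex of $B$.

Fix the signs of all ends of edges in $Z$. There are at most $4^{\lambda|B|}$ ways to do so. Each stability condition and each profile coordinate now depends only on the signs within one component of $G_\tau-Z$. Hence the admissible assignments with these fixed signs form a Cartesian product over the components, and different coordinates depend on different factors.

If the product is nonempty, all coordinates can therefore be maximized at once. Each way of fixing the signs thus contributes at most one maximal profile. ∎

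### 4.2. Algorithm 1

**Input:** A graph, margins of the form (1), and pins.

**Output:** Whether some state respects the pins and makes every vertex stable.

**Method:** Compute the sets $F(\tau,\sigma)$ from the leaves upward, for all $\sigma$ that respect the pins. Discard duplicate and dominated vectors after each step.

1. At a leaf, store the empty vector.
2. When a vertex is introduced, append the coordinate 0.
3. When an edge $uv$ is introduced, add its contributions to coordinates $u$ and $v$.
4. When $v$ is forgotten, consider both signs $x_v$. Keep the vectors whose $v$-coordinate is at least $-h_v(x_v)$, delete that coordinate, and take the union.
5. At a join, form all sums of one vector from each child.

Answer yes if the set at the root is nonempty.

**Proposition 3:** Algorithm 1 is correct and runs in time $2^{O(k\lambda)}L^{O(1)}$.

*Proof.* Without discarding, the five rules generate exactly the profiles of admissible assignments. Each rule is monotone: a larger vector passes every test that a smaller one passes, and yields a result at least as large. So discarding preserves the maximal profiles.

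By Proposition 2, every stored set has size $2^{O(k\lambda)}$. Each step takes time polynomial in these sizes and in $L$. There are $2^{O(k)}n^{O(1)}$ pairs $(\tau,\sigma)$. ∎

Storing one assignment with each vector also produces a solution when there is one.

## 5. A Graph-Theoretic Bound

**Proposition 4:** Let $r\ge2$. If a simple graph $G$ on $n$ vertices has no $K_{2,r}$ minor, then $\lambda(G)\le r^2\log_2(2n)$.

*Proof.* We may assume that $G$ is connected. Fix distinct vertices $u,v$. A *frame* is a partition $(X,M,Y)$ of $V$ such that

- $u\in X$, $v\in Y$, and $G[X]$ and $G[Y]$ are connected;
- at most $r-1$ vertices of $X$, and at most $r-1$ vertices of $Y$, have neighbors in $M$.

Its *cost* is the number of edges between $X$ and $Y$. The frame with $X=\{u\}$ and $Y=\{v\}$ has cost at most 1. We show that $|M|$ can be halved at an additional cost of at most $(r-1)^2$.

Let $N$ be the set of vertices of $M$ with a neighbor in $X$. Let $Y_1$ be the vertex set of the component of $G[Y\cup(M\setminus N)]$ containing $Y$. Let $S$ be the set of vertices of $N$ with a neighbor in $Y_1$. Contracting $X$ and $Y_1$ exhibits a $K_{2,|S|}$ minor, so $|S|\le r-1$.

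Put $M_Y=Y_1\setminus Y$ and $M_X=M\setminus(S\cup M_Y)$. No edge joins $X$ to $M_Y$, because $M_Y$ avoids $N$. No edge joins $M_X$ to $Y_1$, because a vertex of $M$ adjacent to $Y_1$ lies in $S$ or in $Y_1$. Consider the partitions

$$(X,\;M_X,\;Y_1\cup S)\qquad\text{and}\qquad(X\cup M_X\cup S,\;M_Y,\;Y).$$

The set $Y_1\cup S$ is connected. So is $X\cup M_X\cup S$, since $X\cup S$ is connected and every component of $G[M_X]$ has a neighbor in it. In each partition, only vertices of $S$ in the enlarged part have neighbors in the middle part. Both partitions are therefore frames.

The first adds only the $X$–$S$ edges to the cost, and the second adds only the $S$–$Y$ edges. As $G$ is simple, either increase is at most $(r-1)^2$. One of $M_X$ and $M_Y$ has size at most $|M|/2$.

After at most $\log_2(2n)$ steps the middle part is empty. The frame is then a cut separating $u$ from $v$, of size at most $1+(r-1)^2\log_2(2n)$. ∎

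The logarithm is necessary. On the vertices $0,\dots,2^i$, join $a2^j$ to $(a+1)2^j$ for all $0\le j\le i$ and $0\le a<2^{i-j}$. This piece of the Farey graph is outerplanar, so it has no $K_{2,3}$ minor. It has $i+1$ edge-disjoint paths from $0$ to $2^i$.

## 6. Complexity Results

### 6.1. Minor-Closed Classes

**Proposition 5:** Let $\mathcal C$ be a minor-closed class. The following statements hold for both RS and Completion on $\mathcal C$.

- **(a)** If $\mathcal C$ omits some $K_{2,r}$, the problem is solvable in time $n^{O(r^3)}L^{O(1)}$.
- **(b)** If $\mathcal C$ contains every $K_{2,r}$ but omits some planar graph, the problem is NP-complete and has a pseudo-polynomial algorithm.
- **(c)** If $\mathcal C$ contains every planar graph, the problem is strongly NP-complete.

*Proof.* Both problems are in NP, and it suffices to prove hardness for RS. Part (a) follows from (F1) and Propositions 3 and 4.

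(b) We use the familiar encoding of PARTITION (compare [BK] and [La, Theorem 3]). Given $a_1,\dots,a_m$, join a vertex $p_i$ to both $s$ and $t$ with coupling $a_i$. The graph is $K_{2,m}$. When $x_s=+1$ and $x_t=-1$, each $p_i$ has margin zero, while $s$ and $t$ have margins $\pm\sum_i a_ix_{p_i}$. Both are stable exactly when this sum vanishes.

For the algorithm, $\mathcal C$ has bounded treewidth by (F2). Profile coordinates are integers of absolute value at most $n\,\mathrm{MAX}(W)$. Hence Algorithm 1 is pseudo-polynomial.

(c) Take the incidence graph of a formula as in (F4), with clause vertices $y_1,\dots,y_m$ in path order. Add vertices $y_0=s$, $y_0'=t$ and $y_1',\dots,y_m'$. Assign couplings as follows.

- A clause–variable edge has coupling $+1$ for a positive literal and $-1$ for a negated one.
- For $1\le j\le m$, the edge $y_{j-1}y_j$ has coupling $3$ and the edge $y_{j-1}y_j'$ has coupling $-3$. Call these edges *links*.
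- The edge $y_jy_j'$ has coupling 6 if $j=0$, coupling 7 if $0<j<m$, and coupling 1 if $j=m$.

Anchor all variables and all the $y_j'$. The graph is planar, since it arises from the graph in (F4) by adding leaves and two-edge paths parallel to existing edges. Read the sign $+1$ as true.

Suppose that $y_j$ has sign $+1$ and $y_j'$ has sign $-1$. If all links at $y_j$ are satisfied, its margin is 0 for $j=0$. For $j\ge1$ it is $2T_j-1$, where $T_j\le3$ is the number of true literals in clause $j$. An unsatisfied link lowers the margin by 6 and makes it negative.

Thus $y_j$ is stable exactly when all its links are satisfied and, for $j\ge1$, its clause is true. For $j<m$, the satisfied links force $y_{j+1}$ to $+1$ and $y_{j+1}'$ to $-1$. By induction, a local minimum with $x_s=+1$ and $x_t=-1$ satisfies the formula. Conversely, a satisfying assignment extends to a local minimum with every $y_j$ at $+1$ and every $y_j'$ at $-1$. ∎

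Part (a) holds for all margins of the form (1). It therefore covers thresholds, asymmetric weights and two-action polymatrix games. It also covers systems of linear inequalities in 0/1 variables whose incidence graph has no $K_{2,r}$ minor.

As another application, consider orienting a weighted graph so that every weighted outdegree is at most a given bound. Subdivide each edge by a vertex that records its direction. Propositions 3 and 4 then solve this problem in polynomial time on *simple* outerplanar graphs. The problem is solved for cacti in [AMO], where it is also reported NP-hard for outerplanar graphs. Unless P = NP, such hardness requires parallel edges, with which two vertices already encode PARTITION.

### 6.2. Arbitrary Classes

A large value of $\lambda$ does not immediately yield a reduction, because the paths may share most of their vertices. We first extract paths whose shared vertices are never consecutive.

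**Proposition 6:** For every $\varepsilon>0$ there is $\rho>0$ such that the following holds for all large $n$. Suppose that $\mathrm{tw}(G)\le n^{\varepsilon/8}$ and $\lambda(G)\ge n^{3\varepsilon/4}$. Then there are a set $H\subseteq V$, distinct vertices $u',v'\in H$, and at least $n^\rho/4$ paths from $u'$ to $v'$ that share no vertex outside $H$ and use no edge of $G[H]$.

*Proof.* Take $\lambda=\lambda(G)$ edge-disjoint paths between two vertices $u$ and $v$. Let $f(z)$ be the number of these paths containing $z$, and define

$$H(D)=\{z:f(z)\ge D\},\qquad S(D)=\sum_{z\in H(D)}f(z).$$

For $D\le\lambda$ we have $u,v\in H(D)$, and so $2\lambda\le S(D)\le n^2$.

Put $q=\lceil16/\varepsilon\rceil$, $\rho=\varepsilon/(4q)$ and $R=n^\rho$. The thresholds $n^{\varepsilon/2}R^i$, for $0\le i\le q$, are all at most $\lambda$. Hence two consecutive thresholds $D$ and $RD$ satisfy

$$S(D)\le n^{2/q}S(RD)\le n^{\varepsilon/8}S(RD).$$

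Write $H=H(D)$, $H'=H(RD)$ and $S'=S(RD)$. A graph of treewidth $k$ on $h$ vertices has at most $kh$ edges. For large $n$ this gives

$$|E(G[H])|\le n^{\varepsilon/8}\,\frac{S(D)}{D}\le n^{-\varepsilon/4}S'\le S'/4 .$$

Cut the paths at the vertices of $H'$. This produces $S'-\lambda\ge S'/2$ edge-disjoint segments. Discard those containing an edge of $G[H]$. At least $S'/4\ge\kappa|H'|$ segments remain, where $\kappa=RD/4$.

Regard the remaining segments as the edges of a loopless multigraph on $H'$. By a standard argument of Mader, two of its vertices $u',v'$ are joined by at least $\kappa$ edge-disjoint paths. Indeed, otherwise $|H'|-1$ successive cuts, each of fewer than $\kappa$ edges, would remove all the edges.

The union of the remaining segments therefore contains at least $\kappa$ edge-disjoint $u'$–$v'$ paths. A vertex outside $H$ has degree less than $2D$ in this union, so it lies on fewer than $D$ of them. Send $1/D$ units of flow along each path. The result is a flow of value at least $R/4$ in $G-E(G[H])$ that respects unit capacities on the vertices outside $H$. Integrality of maximum flows gives the required paths. ∎

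Let **(H)** be the following hypothesis: for some $\gamma>0$ and all sufficiently large $m$, 3SAT on formulas of length $m$ has no circuit of size $2^{m^\gamma}$.

**Proposition 7:**

- **(a)** For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $G$ be a sufficiently large graph with $\mathrm{tw}(G)+\lambda(G)\ge n^\varepsilon$. Then every 3SAT instance of length at most $n^\delta$ can be transformed into an equivalent Completion instance on $G$. The transformation takes time $n^{O(1)}$, given polynomial advice that depends only on $G$.
- **(b)** Assume (H), and let $\mathcal C$ be any class of graphs. Completion on $\mathcal C$ is solvable in time $2^{n^{o(1)}}L^{O(1)}$ if and only if $\mathrm{tw}+\lambda\le n^{o(1)}$ on $\mathcal C$.

*Proof.* (a) Unused edges receive coupling zero. There are two cases.

*Case 1: $\mathrm{tw}(G)\le n^{\varepsilon/8}$.* Proposition 6 applies. Reduce the formula to a PARTITION instance $a_1,\dots,a_m$. For small enough $\delta$ we have $m\le n^\rho/4$, so we may choose $m$ of the paths, say $Q_1,\dots,Q_m$. Pin all of $H$ to $+1$.

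The vertices of $H$ cut $Q_i$ into pieces $z,p_1,\dots,p_\ell,z'$ with $\ell\ge1$, listed in the direction from $u'$ to $v'$. Give $zp_1$ coupling $a_i$ and $p_\ell z'$ coupling $-a_i$. If $\ell\ge2$, make $p_1\dots p_\ell$ rigid. If $\ell=1$, the vertex $p_1$ has margin zero.

In either case the interior of the piece is stable exactly when it has a common sign $\sigma$. The piece then contributes $\sigma a_i$ to the margin of $z$ and $-\sigma a_i$ to that of $z'$.

In a local minimum the margins on $H$ thus sum to zero, so each of them is zero. At $u'$ this says that $\sum_i\sigma_ia_i=0$ for some signs $\sigma_i$. Conversely, given such signs, assign $\sigma_i$ to every vertex of $Q_i$ outside $H$. All margins on $H$ then vanish.

*Case 2: $\mathrm{tw}(G)>n^{\varepsilon/8}$.* By (F2), $G$ has a grid minor of side $n^{\Omega(\varepsilon)}$. Its model is the advice.

Bring the formula to the form (F4). In its incidence graph, replace each variable by a path of at least two vertices, each receiving at most one clause edge, in a way that preserves planarity. Subdivide one edge at each clause, and call the new vertex the *root* of that clause. The resulting graph is planar with maximum degree three.

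For small $\delta$, (F3) makes this graph a minor of $G$. A minor of maximum degree three yields a subdivision, so we obtain a subdivision of it in $G$. This subdivision consists of variable paths and rooted clause trees. Each clause tree has its three leaves on variable paths, and each of its other vertices has one or two children.

Give an edge from depth $i$ to depth $i+1$ of a clause tree the coupling $2^i$. Negate the coupling of the last edge toward each negated literal. Make the variable paths rigid, and pin the roots to $+1$.

A stable non-leaf vertex of a clause tree has a satisfied edge to a child, because each child edge outweighs the parent edge. Following such edges from the root leads to a true literal. So every completion satisfies the formula.

Conversely, put a satisfying assignment on the variable paths. In each clause tree choose a path from the root to a true literal, and set its non-leaf vertices to $+1$. Each of these has at most one edge off the chosen path, and a satisfied child edge offsets it. All vertices assigned so far are thus stable, whatever the remaining signs are. Choose the remaining signs to minimize $J$. The remaining vertices are then stable as well.

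(b) Sufficiency is Proposition 3. For necessity, suppose that for some $\varepsilon>0$ the class contains arbitrarily large graphs with $\mathrm{tw}+\lambda\ge n^\varepsilon$. By (a), an algorithm with the stated running time would give 3SAT circuits of size $2^{m^{o(1)}}$ for infinitely many lengths $m=\lfloor n^\delta\rfloor$. This contradicts (H). ∎

### 6.3. The Degree of the Polynomial

We now show that the exponent in Proposition 5(a) must depend on $r$ for Completion, assuming ETH. We use dyadic rational couplings and scale them to integers at the end. Write $[uv]=(1-x_ux_v)/2$.

A *copy* of $v$ is an anchored vertex $q$ together with two vertices $y,y'$ pinned to $+1$, where

$$c_{yv}=c_{y'q}=1,\qquad c_{yq}=c_{y'v}=-1.$$

The margins of $y$ and $y'$ are $\pm(x_v-x_q)$, so both are stable exactly when $x_q=x_v$. Their contributions to $\mu_v$ cancel. Copies provide three operations.

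- An *attachment* at $v$ adds any function of $x_v$ to $\mu_v$. Join $v$ to a copy of itself to add a constant. Join it to a pinned anchored vertex to add a multiple of $x_v$.
- A *chord* $uv$ adds the same multiple of $[uv]$ to $\mu_u$ and $\mu_v$. It consists of one edge and attachments.
- A *connector* adds $b[uv]$ to $\mu_u$ and $-b[uv]$ to $\mu_v$. Join $u$ to a new copy of $v$, join $v$ to a new copy of $u$, and correct the constants by attachments.

Each operation uses a bounded number of auxiliary vertices. For any signs of $u$ and $v$ these vertices can be made stable, and whenever they are stable the effect is as stated.

Fix $R>0$. A *wire of order 0* from $u$ to $v$ is a connector with $b=R$. A *wire of order $i+1$* consists of wires of order $i$ from $u$ to a new vertex $z$ and from $z$ to $v$, together with a chord adding $R2^{-i-1}[uv]$ at both ends.

**Proposition 8:** Fix the signs of the ends of a wire of order $i$, and put $\eta=R2^{-i}$. Call $M\in\{0,\dots,2^i\}$ *suitable* if $M\equiv[uv]\pmod 2$. Consider the contributions of the wire to $(\mu_u,\mu_v)$ when its interior is stable. Every pair $(M\eta,-M\eta)$ with $M$ suitable is attainable, and every attainable pair is coordinatewise at most one of these.

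*Proof.* The case $i=0$ is immediate. For the step from $i$ to $i+1$, let $\eta=R2^{-i}$. Suppose that the contributions of the two halves are bounded using suitable integers $a$ and $a'$. Stability of $z$ gives $a'\ge a$.

If $[uv]=0$, the total contribution is at most $(a\eta,-a\eta)$, and we take $M=2a$. If $[uv]=1$, then $a$ and $a'$ have different parities, so $a'\ge a+1$. Including the chord, the contribution is at most $\big((a+\tfrac12)\eta,-(a+\tfrac12)\eta\big)$, and we take $M=2a+1$.

Conversely, given a suitable $M$, put $a=\lfloor M/2\rfloor$ and $a'=\lceil M/2\rceil$. Choose $x_z$ so that $[uz]\equiv a$. Then $[zv]\equiv a'$, the vertex $z$ is stable, and the bounds above are attained. ∎

**Proposition 9:** Under ETH there is $c>0$ such that, for every sufficiently large $r$, Completion on graphs with no $K_{2,r}$ minor cannot be solved in time $O(L^{cr})$.

*Proof.* Pin $s$ and $t$ to $+1$. Given integers $\alpha_1>\dots>\alpha_N$, we build a *selector* with $O(N^3)$ vertices. With its interior stable, it can contribute any pair $(\alpha_j,-\alpha_j)$ to $(\mu_s,\mu_t)$, and every possible contribution is at most one of these pairs.

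*Construction.* Take vertices $z_0,\dots,z_{2N}$. Pin $z_0$ and $z_{2N}$ to $-1$ and $z_N$ to $+1$. Add $2N+3$ to the margin of $z_N$. Use wires with $R=2N+2$, of the least order for which $\eta\le1/(4N)$. Each has $O(N^2)$ vertices.

For $1\le j\le N$, put a wire from $z_{j-1}$ to $z_j$, and a chord subtracting $(N+1-j)[z_{j-1}z_j]$ at both ends. Chords with the same ends are merged into one edge.

For $1\le i<N$, join $s$ to $z_i$ with coupling $(\alpha_i-\alpha_{i+1})/2$, and cancel the effect on $z_i$ by an attachment. After a constant is added, $s$ receives

$$\alpha_N+\sum_{1\le i<N,\;x_{z_i}=+1}(\alpha_i-\alpha_{i+1}).$$

Build the other half as a mirror image, using $z_{2N-j}$ for $z_j$, the vertex $t$ for $s$, and the list $-\alpha_N>\dots>-\alpha_1$.

*Upper bound on the contribution.* Let $j$ be least with $x_{z_j}=+1$, and let $j'$ be least with $x_{z_{2N-j'}}=+1$. The two contributions of each wire sum to at most zero. Hence the margins of the $z_i$ sum to at most

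$$2N+3-2(N+1-j)-2(N+1-j')=2(j+j')-2N-1 .$$

Stability forces $j+j'\ge N+1$. So $s$ receives at most $\alpha_j$, and $t$ receives at most $-\alpha_{N+1-j'}\le-\alpha_j$.

*Attainment.* Given $j$, put $j'=N+1-j$, and give $z_i$ the sign $+1$ exactly when $j\le i\le2N-j'$. Work inward from $z_0$ and from $z_{2N}$. Let each wire deliver to its outer end the least suitable amount $M\eta$ that makes that end stable. This leaves the end with margin less than $2\eta$. The amount needed never exceeds $2N+2N\eta<R-\eta$, so a suitable amount exists.

The margins of the $z_i$ now sum to exactly 1. Those other than the margin of $z_N$ sum to less than $4N\eta\le1$. Hence $z_N$ is stable too.

*Excluded minor.* List $s$, then the non-auxiliary wire vertices from $z_0$ to $z_{2N}$ in order, then $t$. Complete this sequence to a cycle using edges of coupling zero. Together with the chords and the edges at $s$ and $t$, the cycle forms an outerplanar graph $O$. Every connector is attached to the two ends of a cycle edge.

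Consider a model of $K_{2,r}$ in the selector, with two central branch sets $X,Y$ and $r$ outer branch sets. Attachments can be ignored for large $r$, since they have bounded size and $K_{2,r}$ is 2-connected. If $X$ or $Y$ avoids $O$, it lies inside one connector, and $r$ is bounded.

Otherwise, the branch sets meeting $O$ restrict to a model in $O$, because the ends of each connector are adjacent. So at most two outer branch sets meet $O$. Every other outer branch set lies inside a connector with one end in $X$ and the other in $Y$. Disjoint connected sets cannot alternate around the outer cycle, so there are at most two such connectors. Thus $r\le r_0$ for an absolute constant $r_0$.

Now glue $k$ selectors along the edge $st$. In a model of $K_{2,r}$, all but at most two outer branch sets avoid $s$ and $t$, and each of these lies within one selector. The restrictions of $X$ and $Y$ to a selector are connected, by the edge $st$. Hence $r\le kr_0+2$.

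*Reduction.* Fix $k$. Divide the $m$ numbers of a PARTITION instance into $k$ groups of at most $\lceil m/k\rceil$ numbers. For each group, list its distinct signed sums and build their selector. Glue the selectors as above.

A completion exists exactly when one can choose an entry from each list so that their total $\Sigma$ satisfies both $\Sigma\ge0$ and $-\Sigma\ge0$. This is the PARTITION question. The instance has length $2^{O(m/k)}m^{O(1)}$ and no $K_{2,kr_0+3}$ minor. By (F5), an algorithm with running time $O(L^d)$ must have $d=\Omega(k)$. Take $k=\lfloor(r-3)/r_0\rfloor$. ∎

## 7. Summary

The number of optimal trade-offs between the margins of two vertices is limited by the size of an edge cut separating them, however large the weights are. This principle, together with the logarithmic bound of Proposition 4, settles RS and Completion on every minor-closed class. Under (H), treewidth and edge-connectivity also determine, for every class of graphs, whether Completion is subexponential.

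Two questions remain open.

1. The lower bounds in Propositions 7 and 9 use many pins, and we have not proved them for RS. Do two pins suffice? In particular, is RS NP-complete on graphs of maximum degree three?

2. Under ETH, the optimal exponent for Completion on graphs with no $K_{2,r}$ minor lies between $\Omega(r)$ and $O(r^3)$. Is it linear in $r$?
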